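# Approximate Capacity Region of Planar Open-Loop Network MIMO Systems in Fast Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop network MIMO lets base stations (BSs) cooperate without tracking the fading of fast mobile stations (MSs). In this paper, we consider any number of fully cooperating BSs and any number of MSs, at arbitrary positions in the plane and with arbitrary BS powers. We assume i.i.d. fast Rayleigh fading known only to the MSs, equal noise levels, path loss exponents between 2 and $\alpha$, and bounded shadowing. Each MS has $N$ antennas and each BS has at least $N$. We determine the capacity region to within $O(N\ln\Lambda)$ nats per MS, where $\Lambda$ is essentially the logarithm of the peak SNR plus the logarithm of the interference radius. The implied constant depends only on $\alpha$ and the shadowing bound, and not on the numbers of BSs and MSs. The inner bound uses time sharing and a *nested overlaying* scheme whose long-term power allocation is a convex program. The outer bound holds for all codes and follows from a random tour of the MSs. An example shows that the order $\ln\Lambda$ of the gap cannot be improved for this scheme.

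## I. Introduction

Interference between cells limits the cellular downlink. Network MIMO addresses it by letting the BSs encode jointly. The usual precoders need instantaneous channel state information, which fast MSs cannot feed back in time. An open-loop system must work with the long-term path gains alone.

Yu, Zhang and Lau [1] showed how to exploit differences in path gain in this setting. Each BS overlays a private stream on a common stream that all BSs send together, and a game determines the power split. Their best benchmark is the centrally optimized version of the same scheme. This leaves open how far overlaying is from the best possible open-loop code.

The closest answers concern generalized degrees of freedom (GDoF) and rest on the aligned image sets bound of Davoodi and Jafar [2]. They cover two users and symmetric networks [3], three users in a certain regime of path gains [4], and two cells in a related regime [6]. Outer bounds for more users appear in [4]. Chan, Wang and Jafar [5] found the extremal gains of cooperation in several regimes, in one of them by layered superposition on a particular hierarchical network. To our knowledge, no approximation of the capacity region has been published for general deployments, even at the GDoF level. There are two main obstacles.

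- **Heterogeneous Positions and Powers.** A deployment may mix large and small BSs and contain clusters at many scales. Any subset of the MSs could need its own common stream.

- **Network Size.** A GDoF analysis fixes the number of nodes, so a sum of powers can be replaced by its largest term. This fails in a large network, where many individually inaudible BSs can together cause strong interference.

In this paper, we overcome both obstacles for the planar fast-fading model of Section II. We assign one stream to each square of a randomly shifted quadtree. The BSs in the square send it together, and the served MSs in the square decode it. Theorem 1 shows that, with time sharing, this scheme achieves the entire capacity region to within a doubly logarithmic gap that does not depend on the number of nodes. Theorem 2 gives an explicit polytope at the price of an additional logarithm of the number of MSs. It yields the exact GDoF region for any fixed number of nodes, provided the interference radius grows at most polynomially in the SNR.

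The converse has two ingredients. Lemma 3 refines the alignment argument of [2] so that one power vector controls the information seen by all receivers at once. Lemma 4 converts the dual of the power allocation problem into a random order in which the messages are revealed. Randomly shifted quadtrees are borrowed from geometric approximation algorithms [7]. Trees were used to describe the capacity scaling of ad hoc networks in [8].

### A. Notations

Rates are in nats. Vector inequalities are componentwise, and $\ell\cdot p$ is an inner product. For a vector $R$ and a number $\Gamma$, the vector $(R-\Gamma)^+$ has entries $\max(R_m-\Gamma,0)$.

## II. System Model

There are $K$ BSs at points $b_k\in\mathbb R^2$ and $M$ MSs at points $u_m\in\mathbb R^2$. Each MS has $N$ antennas, and BS $k$ has $N_k\ge N$ antennas. At time $t$, MS $m$ receives

$$\mathbf y_m(t)=\sum_{k=1}^K\sqrt{L_{mk}}\,\mathbf H_{mk}(t)\mathbf x_k(t)+\mathbf z_m(t).\tag{1}$$

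All fading and noise entries are i.i.d. $\mathcal{CN}(0,1)$, also across time. Each MS knows its own fading, and the BSs know only the path gains $L_{mk}$.

MS $m$ wants a message $W_m$. The messages are independent and uniform, and every BS may use all of them. A code of length $n$ must satisfy $\frac1n\sum_t\mathbb E\|\mathbf x_k(t)\|^2\le P_k$. We write $P=(P_k)_k$ and $L_m=(L_{mk})_k$, and denote the capacity region by $\mathcal C$.

We assume that for some $\sigma\ge1$, some $\alpha\ge2$ and some positive function $g$ that is constant on $[0,1]$,

$$\frac1\sigma\le\frac{L_{mk}}{g(|u_m-b_k|)}\le\sigma,\qquad \Big(\frac{r'}r\Big)^2\le\frac{g(r)}{g(r')}\le\Big(\frac{r'}r\Big)^\alpha\quad(1\le r\le r').\tag{2}$$

This covers single-slope and multi-slope path loss, with any shadowing bounded by $\sigma$.

Let $S=\max_mL_m\cdot P$ be the peak SNR. Let $D\ge1$ be an *interference radius*, meaning that every MS receives total power at most 1 from the BSs farther away than $D$:

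$$\sum_{k:\,|u_m-b_k|>D}L_{mk}P_k\le1.$$

The *dynamic range* of the network is

$$\Lambda=3+\ln D+\ln(1+S).$$

**Remark 1.** Suppose $g(r)=\max(1,r)^{-\alpha}$ with $\alpha>2$, the powers are bounded, and the BSs have a minimum separation. Then $S$ and $D$, and hence $\Lambda$, can be bounded independently of the size of the network.

## III. Problem Formulation

We first group the MSs by position. We then describe the transmission scheme and its power allocation problem.

### A. Long-term User Grouping

**Definition 1 (Squares).** Let $J=\lceil\log_2(D\Lambda)\rceil$ and fix a shift $\omega\in[0,2^J)^2$. For $0\le j\le J$, a *square* of level $j$ is a set $\omega+2^j(a+[0,1)^2)$, $a\in\mathbb Z^2$, that contains at least one MS. The squares form a forest under inclusion, with *leaves* at level 0 and *roots* at level $J$. The parent of $Q$ is $Q^+$. The letter $v$ always denotes a leaf, and $v(m)$ is the leaf containing $u_m$.

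Each square has a gain vector $\ell_Q\in\mathbb R_+^K$. Its $k$-th entry is $g(2^j)$, where $j$ is the level of the smallest square containing both $Q$ and $b_k$. The entry is 0 if there is no such square. For a root $Q$ we put $\ell_{Q^+}=0$. The admissible power vectors of $Q$ are

$$\mathcal P_Q=\{p:\ 0\le p\le P,\ \ p_k=0\text{ for }b_k\notin Q,\ \ \ell_{Q^+}\cdot p\le1\}.$$

For a square of level $j<J$, the last condition reads $\sum_kp_k\le1/g(2^{j+1})$. We use two properties.

- **(P1)** If $v\subseteq Q$, then $\ell_{Q^+}\le\ell_Q\le\ell_v$, and the three vectors agree at every BS outside $Q$.
- **(P2)** If one vector is taken from $\mathcal P_C$ for each child $C$ of $Q$, their sum lies in $\mathcal P_Q$.

The first follows from the definition. The second holds because there are at most four children, they are disjoint, and $4/g(2^j)\le1/g(2^{j+1})$.

**Lemma 1 (Grid Approximation).** For almost every $\omega$ there are numbers $A_m\ge1$ and vectors $e_m\ge0$ such that

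$$\ell_{v(m)}/A_m\le L_m\le A_m\ell_{v(m)}+e_m,\qquad e_m\cdot P\le A_m.\tag{3}$$

For uniformly distributed $\omega$, they satisfy $\mathbb E\ln A_m\le\ln\sigma+\alpha(\ln\Lambda+4)+5$.

*Proof:* See Appendix A.

### B. Nested Overlaying Transmission/Detection Scheme

**Definition 2 (Nested Overlay).** Fix $\omega$ and a vector $p^Q\in\mathcal P_Q$ for each square. Square $Q$ has one stream $\mathbf s_Q$, which carries data for one MS in $Q$ and uses an independent i.i.d. $\mathcal{CN}(0,\mathbf I_N/N)$ codebook. Streams of rate zero are switched off. On its first $N$ antennas, BS $k$ sends

$$\sum_{Q\ni b_k}\sqrt{\frac{p^Q_k}{J+1}}\ \mathbf s_Q(t).$$

An MS is *served* if it has positive rate. A served MS jointly decodes the active streams of the squares that contain it, and treats all other streams as noise. For every nonempty set $\mathcal A$ of streams that MS $m$ decodes, we require their total rate to be less than

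$$I(\mathbf s_{\mathcal A};\mathbf y_m\mid\text{fading, the other streams decoded by }m).\tag{4}$$

These are the usual multiple access conditions, so the rates are achievable by random coding [11]. Let $\mathcal O\subseteq\mathcal C$ be the set of rate vectors obtained from nested overlays by time sharing, closure and lowering of rates.

**Remark 2 (Partial Cooperation).** The streams sent by one BS belong to nested squares. The MS served by the smallest of these squares decodes all of them. Each BS therefore needs message data at rate at most $N\ln(1+S)$, however large the network is.

Given weights $w_m\ge0$ and numbers $\mu_Q\ge0$, write

$$w_Q=\max_{m:\,u_m\in Q}w_m,\qquad \mu[Q,v]=\sum_{C:\,v\subseteq C\subseteq Q}\mu_C .$$

**Lemma 2 (Achievable Throughput).** Let $\gamma_m=3+2\ln(A_m(J+1))$ and $\delta\ge0$. Suppose that $p^Q\in\mathcal P_Q$ and $\mu[Q,v]\le\ln(1+\ell_v\cdot p^Q)+\delta$ for all $v\subseteq Q$. Then some $R\in\mathcal O$ satisfies

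$$w\cdot R\ge N\sum_Qw_Q\mu_Q-N\sum_mw_m(\gamma_m+\delta).$$

*Proof:* See Appendix B.

### C. Long-term Power Allocation Problem

Lemma 2 leads to the problem

$$V_\omega(w)=\max\Big\{\sum_Qw_Q\mu_Q:\ \mu\ge0,\ \ p^Q\in\mathcal P_Q,\ \ \mu[Q,v]\le\ln(1+\ell_v\cdot p^Q)\ \text{ for all }v\subseteq Q\Big\}.\tag{5}$$

This is a convex program with at most $(J+1)(K+M)$ variables.

## IV. Approximate Capacity Region

In this section we show that (5) describes the performance of the best code of any kind.

### A. Main Result

**Theorem 1 (Capacity Region).** For every network satisfying the assumptions of Section II, let

$$\Gamma=N\big[(4\alpha+3)\ln\Lambda+4\ln\sigma+32\alpha\big].$$

1. If $R\in\mathcal C$, then $(R-\Gamma)^+\in\mathcal O$.
2. For every $w\ge0$, with $\omega$ uniformly distributed,
$$\Big|\max_{R\in\mathcal C}w\cdot R-N\,\mathbb E\,V_\omega(w)\Big|\le\Gamma\sum_mw_m .$$

*Proof:* See Appendix E.

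**Remark 3.** The objective in [1] is the minimum weighted throughput $\min_mw_mR_m$. By Theorem 1, no code for (1) improves on $\mathcal O$ in this objective by more than $\Gamma\max_mw_m$.

**Remark 4 (Scope).** The constants in $\Gamma$ are large and have not been optimized. The theorem is informative when the dynamic range is large, since rates can be of order $\Lambda$ while the gap is of order $\ln\Lambda$. The converse uses the independence of the fading from symbol to symbol. We do not claim it for the block fading model of [1].

### B. Outline of the Converse

Fix a code of length $n$ with transmitted sequence $X$, and a set $U$ of MSs with messages $W_U$. For any $\ell\in\mathbb R^K_+$, let $Y_\ell$ be the output of (1) with $\ell$ in place of $L_m$, and let $\mathbf H$ be its fading sequence. Put

$$I_U(\ell)=\tfrac1nI(X;Y_\ell\mid\mathbf H,W_U).$$

A *coupling* is a random sequence $X'$ such that $(X',W_U)$ has the same law as $(X,W_U)$. Let $\Delta_k(t)=\frac14\|\mathbf x_k(t)-\mathbf x'_k(t)\|^2$, and let $\Delta$ be the vector $\Delta(t)$ at an independent uniformly chosen time. The power constraint gives $\mathbb E\Delta\le P$. Define

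$$F_U(\ell)=\min_{X'}\Big[\tfrac1nI(X;X'\mid W_U)+N\,\mathbb E\ln(1+\ell\cdot\Delta)\Big].\tag{6}$$

The minimum exists because the codebook is finite. The function $F_U$ is nondecreasing, and $F_U(0)=0$. It is the Lagrangian of a rate-distortion problem with equal marginals, as in [9], for a logarithmic distortion.

**Lemma 3 (Information Profile).** For every code, $U$ and $\ell$,

$$-N\le I_U(\ell)-F_U(\ell)\le4N+\ln\big(1+\ln(1+4\,\ell\cdot P)\big).$$

*Proof:* See Appendix C.

The minimizer in (6) for $\ell$ is feasible for every $\ell'$. Hence one random vector $\Delta$ satisfies

$$F_U(\ell')-F_U(\ell)\le N\,\mathbb E\ln\frac{1+\ell'\cdot\Delta}{1+\ell\cdot\Delta}\qquad\text{for all }\ell'.\tag{7}$$

The converse visits the MSs in turn and reveals their messages. By (7), if the next MS is chosen at random, one power budget must cover all possible choices. The next lemma supplies a suitable random order.

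**Lemma 4 (Random Tour).** Let $w\ne0$. For each square $Q$, let $\mathcal K_Q$ be a nonempty compact convex set of nonnegative vectors indexed by the leaves of $Q$. Assume that concatenating one vector from $\mathcal K_C$ for each child $C$ of $Q$ always gives a vector of $\mathcal K_Q$. Let

$$V=\max\Big\{\sum_Qw_Q\mu_Q:\ \mu\ge0,\ \ c^Q\in\mathcal K_Q,\ \ \mu[Q,v]\le c^Q_v\text{ for all }v\subseteq Q\Big\}.$$

Then there are $z>0$ and a random list $(Q_1,v_1),\dots,(Q_s,v_s)$, with distinct leaves $v_i\subseteq Q_i$, with the following properties.

1. For each $i$, either $Q_i$ is a root, or $i>1$ and $v_{i-1}\subseteq Q_i^+$.
2. Each leaf $v$ occurs among the $v_i$ with probability at least $w_v/z$.
3. If a vector $c(Q,h)\in\mathcal K_Q$ is given for every square $Q$ and every list $h$ of leaves, then
$$z\,\mathbb E\sum_{i=1}^sc_{v_i}\big(Q_i,(v_1,\dots,v_{i-1})\big)\le V.$$

*Proof:* See Appendix D.

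### C. An Explicit Form of the Region

For gain vectors $\ell,\ell'$ define

$$\kappa(\ell,\ell')=\max_{0\le p\le P}\ln\frac{1+\ell'\cdot p}{1+\ell\cdot p}.$$

This quantity is nonnegative, nonincreasing in $\ell$, and satisfies the triangle inequality. Let $\mathcal T$ be the set of $R\ge0$ such that

$$\sum_{i=1}^sR_{m_i}\le N\sum_{i=1}^s\kappa(L_{m_{i-1}},L_{m_i})\tag{8}$$

for every sequence of distinct MSs $m_1,\dots,m_s$, where $L_{m_0}=0$. Thus the sum rate of any set of MSs is bounded by its shortest traveling salesman path. The GDoF form of (8) is a known outer bound [4]. We show that these inequalities suffice in the plane.

**Theorem 2 (Explicit Region).** Under the assumptions of Section II,

$$R\in\mathcal C\ \Rightarrow\ (R-6N-\ln\Lambda)^+\in\mathcal T,\qquad R\in\mathcal T\ \Rightarrow\ (R-\Gamma-N\ln M)^+\in\mathcal O.$$

**Corollary 1 (GDoF Region).** Fix $K,M,N,\alpha,\sigma$. Consider networks as in Section II, indexed by $\rho\to\infty$, with $\ln(1+L_{mk}P_k)=(a_{mk}+o(1))\ln\rho$ and $\ln D=O(\ln\rho)$. Then $\mathcal C/\ln\rho$ and $\mathcal O/\ln\rho$ both converge to the set of $d\ge0$ such that

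$$\sum_{i=1}^sd_{m_i}\le N\sum_{i=1}^s\max_k\,(a_{m_ik}-a_{m_{i-1}k})^+$$

for every sequence of distinct MSs, where $a_{m_0k}=0$.

*Proof:* See Appendix F for both statements.

## V. An Example

We show that a gap of order $\ln\Lambda$ in part 1 of Theorem 1 is necessary. Take single antennas, $\sigma=1$, $g(r)=\max(1,r)^{-\alpha}$ and $D=\rho^{1/\alpha}$. Place BS 2 and MS 2 at the origin, BS 1 at $(D,0)$ and MS 1 at $(2D,0)$. Let $P_1=\rho^2$ and $P_2=\rho$. Then $D$ is an interference radius, $S=2\rho$ and $\Lambda=\Theta(\ln\rho)$.

**Proposition 1 (Order of the Gap).** In this network, every $R\in\mathcal O$ has $R_1+R_2\le\ln\rho+O(1)$. The sum capacity is at least $\ln\rho+c_0\ln\ln\rho-O(1)$ for an absolute constant $c_0>0$.

*Proof:* See Appendix G. The code used there adapts the classical digit construction of Besicovitch sets, in the form given by Keich [10].

## VI. Conclusion

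We determined the capacity region of planar open-loop network MIMO, under the assumptions of Section II, to within a doubly logarithmic gap that does not depend on the number of nodes. Overlaying common and private streams is approximately optimal once it is repeated at every spatial scale and combined with time sharing. Its power allocation is a convex problem, and no BS needs more message data than one MS can decode. Block fading, unbounded shadowing and BSs with fewer antennas than the MSs are not covered.

## Appendix A: Proof of Lemma 1

Fix $m$, and let $Q_j$ be the square of level $j$ containing $u_m$. Put

$$\eta=\min_{0\le j<J}2^{-j}\operatorname{dist}(u_m,\partial Q_j),$$

which lies in $(0,\frac12]$ almost surely. Let $e_m$ agree with $L_m$ at the BSs outside $Q_J$ and vanish elsewhere. Set $A_m=\sigma(2/\eta)^\alpha+e_m\cdot P$.

For a BS outside $Q_J$, the entry of $\ell_{v(m)}$ is zero and (3) is immediate. Otherwise let $j$ be minimal with $b_k\in Q_j$, and let $r=\max(1,|u_m-b_k|)$. Then

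$$(\eta/2)2^j\le r\le2^{j+1},$$

where for $j\ge1$ the lower bound holds because $b_k\notin Q_{j-1}$. By (2), $2^{-\alpha}g(2^j)\le g(r)\le(2/\eta)^\alpha g(2^j)$. This proves (3).

For uniform $\omega$, the position of $u_m$ relative to each $Q_j$ is uniform. Hence $\Pr(\eta\le x)\le4Jx$, and so $\mathbb E\ln(1/\eta)\le1+\ln(4J)$. Also

$$J+1\le2+\frac{\Lambda-3+\ln\Lambda}{\ln2}\le2\Lambda,\tag{9}$$

which gives $\mathbb E\ln(2/\eta)\le\ln\Lambda+4$.

We always have $e_m\cdot P\le S$. Moreover $e_m\cdot P\le1$ unless $u_m$ is within distance $D$ of $\partial Q_J$, an event of probability at most $4D/2^J\le4/\Lambda$. Thus $\mathbb E\ln(1+e_m\cdot P)\le\ln2+4<5$. The lemma follows from

$$\ln A_m\le\ln\sigma+\alpha\ln(2/\eta)+\ln(1+e_m\cdot P).\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

### A. Rate Assignment

Let the *owner* of $Q$ be the MS of largest weight in $Q$, with ties broken by index. An MS that owns a square also owns every smaller square containing that MS. Let $x_m$ be the sum of $\mu_Q$ over the squares owned by $m$, so that $\sum_Qw_Q\mu_Q=\sum_mw_mx_m$.

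For each $m$, subtract a total of $\min(x_m,\gamma_m+\delta)$ from these $\mu_Q$, exhausting the smaller squares first. Call the result $\mu'$. Stream $Q$ carries data for its owner at rate $N\mu'_Q$. Then $R_m=N(x_m-\gamma_m-\delta)^+$, which gives the claimed weighted sum. It remains to check (4).

Let $m$ be served, let $v=v(m)$, and let $Q\supseteq v$ have $\mu'_Q>0$. The whole amount $\gamma_m+\delta$ was taken from squares between $v$ and $Q$. Indeed, either $m$ owns $Q$ and $Q$ was not exhausted, or all squares owned by $m$ lie inside $Q$. Therefore

$$0<\mu'[Q,v]\le\ln(1+\ell_v\cdot p^Q)-\gamma_m.\tag{10}$$

In particular, $\ell_v\cdot p^Q\ge1$.

### B. Interference

Let $q=\frac1{J+1}\sum_{Q'\not\ni u_m}p^{Q'}\le P$. Squares in other roots contribute nothing to $\ell_v\cdot q$. Each remaining square in the sum lies in a sibling $C$ of a square containing $u_m$, and there are at most $3J$ such siblings.

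By (P2), the vectors $p^{Q'}$ of the squares of any one level inside $C$ sum to an element of $\mathcal P_C$. By (P1), $\ell_v=\ell_{C^+}$ at the BSs in $C$. Since there are at most $J+1$ levels, each $C$ contributes at most 1 to $\ell_v\cdot q$. By (3),

$$1+L_m\cdot q\le1+A_m(3J+1)\le3A_m(J+1).\tag{11}$$

### C. Decoding

Given the fading, let $\boldsymbol\Sigma$ be the covariance of interference plus noise at MS $m$. Then $\mathbb E\boldsymbol\Sigma\preceq(1+L_m\cdot q)\mathbf I_N$.

Stream $Q$ arrives through an $N\times N$ matrix $\mathbf G$ with i.i.d. $\mathcal{CN}(0,a)$ entries, where $a=L_m\cdot p^Q/(J+1)$. With $\psi$ the digamma function, the Wishart determinant formula gives

$$\mathbb E\ln\det(\mathbf G\mathbf G^H/a)=\sum_{i=1}^N\psi(i)=N\psi(N+1)-N\ge N\ln N-N.$$

By Jensen's inequality, (3) and (11), the value of (4) for $\mathcal A=\{Q\}$ is

$$\begin{aligned}\mathbb E\ln\det(\boldsymbol\Sigma+\mathbf G\mathbf G^H/N)-\mathbb E\ln\det\boldsymbol\Sigma&\ge N\big[\ln a-1-\ln(3A_m(J+1))\big]\\&>N\big[\ln(1+\ell_v\cdot p^Q)-\gamma_m\big].\end{aligned}$$

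The last step uses $\ell_v\cdot p^Q\ge1$ and $1+\ln6<3$.

Now let $\mathcal A$ be any nonempty set of streams decoded by $m$, and let $Q$ be its largest square. The total rate of $\mathcal A$ is at most $N\mu'[Q,v]$. By the chain rule, (4) for $\mathcal A$ is at least (4) for $\{Q\}$. The required inequality follows from (10). $\blacksquare$

## Appendix C: Proof of Lemma 3

Write $Y=Y_\ell$. For a coupling $X'$, let $\mathbf d(t)$ be the stack of the vectors $\sqrt{\ell_k}(\mathbf x_k(t)-\mathbf x'_k(t))$, so that $\|\mathbf d(t)\|^2=4\,\ell\cdot\Delta(t)$. Subtracting the noiseless image of $X'$ from the output leaves

$$\tilde{\mathbf y}(t)=\mathbf H(t)\mathbf d(t)+\mathbf z(t).$$

### A. Lower Bound

Draw $X'$ from the conditional law of $X$ given $(Y,\mathbf H,W_U)$, conditionally independently of $X$. Then $(X',Y,\mathbf H,W_U)$ has the law of $(X,Y,\mathbf H,W_U)$. Consequently $X'$ is a coupling, $(X',W_U)$ is independent of $\mathbf H$, and $\tilde{\mathbf y}(t)$ has the law of $\mathbf z(t)$. The last fact gives $\mathbb E\|\mathbf H(t)\mathbf d(t)\|^2\le4N$.

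By data processing and the independence of the matrices $\mathbf H(t)$,

$$\begin{aligned}nI_U(\ell)=I(X;Y,\mathbf H\mid W_U)&\ge I(X;X',\mathbf H\mid W_U)\\&=I(X;X'\mid W_U)+I(X,X',W_U;\mathbf H)\\&\ge I(X;X'\mid W_U)+\sum_tI(X,X';\mathbf H(t)).\end{aligned}$$

Let

$$\varphi=N\ln\big(1+\tfrac14\|\mathbf d(t)\|^2\big)-\tfrac14\|\mathbf H(t)\mathbf d(t)\|^2 .$$

Under the product of the laws of $(X,X')$ and $\mathbf H(t)$, the vector $\mathbf H(t)\mathbf d(t)$ is conditionally $\mathcal{CN}(0,\|\mathbf d(t)\|^2\mathbf I_N)$, so $e^\varphi$ has mean 1. The Donsker–Varadhan inequality gives

$$I(X,X';\mathbf H(t))\ge\mathbb E\varphi\ge N\,\mathbb E\ln(1+\ell\cdot\Delta(t))-N.$$

Summing over $t$ yields $I_U(\ell)\ge F_U(\ell)-N$.

### B. Upper Bound

Take a minimizer $X'$ in (6), with fading and noise independent of $(X,X',W_U)$. Then

$$\begin{aligned}nI_U(\ell)&\le I(X;X'\mid W_U)+I(X;Y\mid\mathbf H,X',W_U)\\&\le I(X;X'\mid W_U)+\sum_t\big[h(\tilde{\mathbf y}(t))-N\ln\pi e\big].\end{aligned}$$

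Let $B_t=\lfloor\ln(1+\|\mathbf d(t)\|^2)\rfloor$. Given $B_t$, each entry of $\tilde{\mathbf y}(t)$ has second moment at most $e^{B_t+1}$. A nonnegative integer variable of mean $x$ has entropy at most $1+\ln(1+x)$. Using $h(\tilde{\mathbf y}(t))\le H(B_t)+h(\tilde{\mathbf y}(t)\mid B_t)$, we obtain

$$h(\tilde{\mathbf y}(t))-N\ln\pi e\le N(\mathbb EB_t+1)+1+\ln(1+\mathbb EB_t).$$

The time average of $\mathbb EB_t$ is at most $\ln4+\mathbb E\ln(1+\ell\cdot\Delta)$. It is also at most $\ln(1+4\,\ell\cdot P)$. Use the first bound in the linear term and the second, with concavity, in the logarithm. The claim follows because $N(1+\ln4)+1\le4N$. $\blacksquare$

## Appendix D: Proof of Lemma 4

### A. The Dual Problem

For multipliers $y^Q_v\ge0$, $v\subseteq Q$, define

$$f_Q=\sum_{v\subseteq Q}y^Q_v,\qquad t_Q=\sum_{C\supsetneq Q}\ \sum_{v\subseteq Q}y^C_v,\qquad z_Q=f_Q+t_Q.$$

Note that $t_Q\le z_{Q^+}$ whenever $Q$ is not a root. Call $y$ *feasible* if $z_Q\ge w_Q$ for all $Q$.

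For fixed vectors $c^Q$, linear programming duality shows that the maximum over $\mu$ equals the minimum of $\sum_Qy^Q\cdot c^Q$ over feasible $y$. Truncating the entries of $y$ at $\max_mw_m$ preserves feasibility and does not raise this sum. We may therefore restrict $y$ to a compact convex set and apply the minimax theorem. It gives a feasible $y$ with

$$\sum_Q\Phi_Q(y^Q)\le V,\qquad\text{where }\ \Phi_Q(x)=\max_{c\in\mathcal K_Q}x\cdot c.\tag{12}$$

Each $\Phi_Q$ is positively homogeneous and subadditive. The concatenation hypothesis gives

$$\sum_{C\text{ child of }Q}\Phi_C(x|_C)\le\Phi_Q(x).\tag{13}$$

### B. Monotonicity

We modify $y$ so that $z_Q\le z_{Q^+}$ for every non-root $Q$. Process the squares from the top level down. Suppose that $z_Q>z_{Q^+}$. Since $t_Q\le z_{Q^+}$, the number $\theta=(z_Q-z_{Q^+})/f_Q$ lies in $(0,1]$. Add $\theta y^Q|_C$ to $y^C$ for each child $C$, if there are any, and replace $y^Q$ by $(1-\theta)y^Q$.

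This lowers $z_Q$ to $z_{Q^+}\ge w_{Q^+}\ge w_Q$ and leaves $z_{Q'}$ unchanged for all $Q'\ne Q$. By homogeneity, subadditivity and (13), it preserves (12).

Finally, let $z=\max_Qz_Q>0$ and divide $y$ by $z$. Now $w_Q/z\le z_Q\le1$ and $z\sum_Q\Phi_Q(y^Q)\le V$. For a root $Q$, put $z_{Q^+}=1$.

### C. The Tour

Independently for each $Q$ with $f_Q>0$, draw a leaf $\lambda_Q$ with law $y^Q/f_Q$. Also toss an independent coin with success probability $f_Q/(z_{Q^+}-t_Q)$, which is at most 1 by part B. If $f_Q=0$, the coin fails.

Assign *targets* to the squares from the top down.

- If $Q^+$ has a target that lies in $Q$, then $Q$ *inherits* that target.
- If $Q$ is a root, or $Q^+$ has a target outside $Q$, then $Q$ is *eligible*. An eligible square whose coin succeeds is *opened* and has target $\lambda_Q$.
- All other squares have no target.

We claim that $Q$ has target $v$ with probability $\sum_{C\supseteq Q}y^C_v$. If $Q$ is a root, or if the claim holds for $Q^+$, then $Q$ is eligible with probability $z_{Q^+}-t_Q$. It is therefore opened with probability $f_Q$, and opened with target $v$ with probability $y^Q_v$. Adding the probability of inheriting $v$ proves the claim by induction. In particular, a leaf $v$ has a target with probability $z_v\ge w_v/z$.

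Traverse the squares that have targets in depth-first order. Within each square, visit first the child that inherits its target. Take the other children, and the roots, in a fixed order. Let $v_1,\dots,v_s$ be the leaves in the order visited. This gives property 2.

Each $v_i$ is the target of exactly one opened square, which we call $Q_i$. If $Q_i$ is not a root, the inheriting child of $Q_i^+$ was visited before $Q_i$, and $v_i$ is the first leaf visited in $Q_i$. Hence $v_{i-1}\subseteq Q_i^+$, which is property 1.

Whether $Q$ is opened, and the list $h_Q$ of leaves visited before it, are determined by random variables other than $\lambda_Q$. Given that $Q$ is opened and given $h_Q$, its target therefore has law $y^Q/f_Q$. It follows that

$$\mathbb E\big[\mathbf 1\{Q\text{ opened}\}\,c_{\lambda_Q}(Q,h_Q)\big]\le f_Q\,\Phi_Q(y^Q/f_Q)=\Phi_Q(y^Q).$$

Summing over the squares with $f_Q>0$ gives property 3. $\blacksquare$

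## Appendix E: Proof of Theorem 1

Fix an achievable $R$, a weight vector $w\ne0$, and a shift $\omega$ for which (3) holds. Consider a code of length $n$ from a sequence achieving $R$.

### A. Bound for One MS

For $m\notin U$, Fano's inequality and the independence of the messages give $R_m\le I_U(L_m)-I_{U\cup\{m\}}(L_m)+\varepsilon_n$, where $\varepsilon_n\to0$. Since $1+\ln(1+4S)\le\Lambda$, Lemma 3 yields

$$R_m\le F_U(L_m)-F_{U\cup\{m\}}(L_m)+5N+\ln\Lambda+\varepsilon_n.\tag{14}$$

We next show that

$$F_U(\ell')-F_U(\ell)\le N\big(\kappa(\ell,\ell')+\ln2\big).\tag{15}$$

Let $\lambda=e^{\kappa(\ell,\ell')}\ge1$. In the definition of $\kappa$, take $p_k=P_k$ where $\ell'_k>\lambda\ell_k$ and $p_k=0$ elsewhere. This gives $(\ell'-\lambda\ell)^+\cdot P\le\lambda-1$. The ratio in (7) is at most $\lambda+(\ell'-\lambda\ell)^+\cdot\Delta$, whose mean is at most $2\lambda$. Jensen's inequality proves (15).

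By (3),

$$\kappa(L_m,\ell_{v(m)})\le\ln A_m,\qquad\kappa(\ell_{v(m)},L_m)\le\ln(2A_m).\tag{16}$$

Put $\beta_m=5N+\ln\Lambda+N\ln(8A_m^2)$ and $r_m=R_m-\beta_m-\varepsilon_n$. Combining (14)–(16) gives

$$r_m\le F_U(\ell_{v(m)})-F_{U\cup\{m\}}(\ell_{v(m)})\qquad(m\notin U).\tag{17}$$

### B. Bound for One Square

Let $\mathcal K_Q$ be the set of $c\ge0$ for which some $p\in\mathcal P_Q$ satisfies $c_v\le\ln(1+\ell_v\cdot p)$ for all $v\subseteq Q$. These sets are compact and convex, and (P2) gives the concatenation hypothesis. The value $V$ in Lemma 4 is then $V_\omega(w)$.

For $x\in\mathbb R_+^K$, let $\pi_Q(x)$ be the vector $x/(1+\ell_{Q^+}\cdot x)$ with the entries of the BSs outside $Q$ set to zero. By (P1),

$$\frac{1+\ell_v\cdot x}{1+\ell_{Q^+}\cdot x}\le1+\ell_v\cdot\pi_Q(x)\qquad(v\subseteq Q).\tag{18}$$

Take $\Delta$ from (7) with $\ell=\ell_{Q^+}$. The vector $p=\mathbb E\,\pi_Q(\Delta)$ lies in $\mathcal P_Q$, because $\pi_Q(x)\le x$ and $\ell_{Q^+}\cdot\pi_Q(x)\le1$. By (7), (18), Jensen's inequality and the monotonicity of $F_U$,

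$$\tfrac1N\big(F_U(\ell_v)-F_U(\ell_{Q^+})\big)_{v\subseteq Q}\in\mathcal K_Q\qquad\text{for all }U\text{ and }Q.\tag{19}$$

### C. Summation along the Tour

Take the tour of Lemma 4. Let $U_i$ be the set of MSs with $r_m>0$ in $v_1\cup\dots\cup v_i$, and let $U_0=\varnothing$. Applying (17) to these MSs one at a time gives

$$\begin{aligned}\sum_{m\in U_s}r_m&\le\sum_{i=1}^s\big[F_{U_{i-1}}(\ell_{v_i})-F_{U_i}(\ell_{v_i})\big]\\&\le\sum_{i=1}^s\big[F_{U_{i-1}}(\ell_{v_i})-F_{U_{i-1}}(\ell_{Q_i^+})\big].\end{aligned}$$

The second step shifts the negative terms by one index. It uses $F_{U_s}\ge0$, $F_\varnothing(0)=0$, and the inequality $\ell_{Q_i^+}\le\ell_{v_{i-1}}$ for $i>1$, which follows from property 1 and (P1).

The set $U_{i-1}$ is a function of $(v_1,\dots,v_{i-1})$. Properties 2 and 3, together with (19), therefore give

$$\sum_mw_mr_m\le z\,\mathbb E\sum_{m\in U_s}r_m\le NV_\omega(w).$$

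Let $n\to\infty$ and apply Lemma 2 with $\delta=0$. We obtain

$$\max_{R\in\mathcal C}w\cdot R-\sum_mw_m\beta_m\ \le\ NV_\omega(w)\ \le\ \max_{R\in\mathcal O}w\cdot R+N\sum_mw_m\gamma_m.\tag{20}$$

### D. Averaging over the Shift

By Lemma 1, (9) and $\alpha\ge2$,

$$\mathbb E[\beta_m+N\gamma_m]\le N\big[(4\alpha+3)\ln\Lambda+4\ln\sigma+16\alpha+28+\ln32\big]\le\Gamma.$$

Averaging (20) and using $\mathcal O\subseteq\mathcal C$ proves part 2. It also shows that every $R\in\mathcal C$ satisfies

$$\sum_mw_m(R_m-\Gamma)\le\max_{R'\in\mathcal O}w\cdot R'\qquad\text{for all }w\ge0.$$

By the separating hyperplane theorem, the vector with entries $R_m-\Gamma$ lies in the closed convex set $\mathcal O-\mathbb R_+^M$. This proves part 1. $\blacksquare$

## Appendix F: Proofs of Theorem 2 and Corollary 1

### A. Outer Bound

Apply (14) to $m_i$ with $U=\{m_1,\dots,m_{i-1}\}$ and sum over $i$. Shift the negative terms by one index, apply (15), and let $n\to\infty$. This shows that the numbers $R_m-6N-\ln\Lambda$ satisfy (8). Deleting an MS from a sequence does not increase the right side of (8), by the triangle inequality. Hence their positive parts also satisfy (8).

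### B. Inner Bound

Let $R\in\mathcal T$ and $w\ne0$. Apply Lemma 4 to the boxes

$$\mathcal K_Q=\{c:\ 0\le c_v\le\kappa(\ell_{Q^+},\ell_v)\},$$

and call the resulting value $V'$. The concatenation hypothesis holds because $\ell_{Q^+}\le\ell_Q$.

Put $r_m=R_m-N\ln(2A_m^2)$. List the MSs with $r_m>0$ that lie in the visited leaves, in the order of the tour. Set $\ell_{v_0}=0$. By (8), (16), the triangle inequality and property 1, the sum of their $r_m$ is at most

$$N\sum_i\kappa(\ell_{v_{i-1}},\ell_{v_i})\le N\sum_i\kappa(\ell_{Q_i^+},\ell_{v_i}).$$

Properties 2 and 3 now give $\sum_mw_mr_m\le NV'$.

For each $v\subseteq Q$, let $x^{Q,v}$ attain the maximum defining $\kappa(\ell_{Q^+},\ell_v)$. Let $p^Q\in\mathcal P_Q$ be the average of $\pi_Q(x^{Q,v})$ over the leaves of $Q$. There are at most $M$ of these, so (18) gives

$$\kappa(\ell_{Q^+},\ell_v)\le\ln(1+\ell_v\cdot p^Q)+\ln M.$$

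Lemma 2 with $\delta=\ln M$ therefore applies to a maximizer for $V'$, and

$$w\cdot R\le\max_{R'\in\mathcal O}w\cdot R'+N\sum_mw_m\big(\ln(2A_m^2)+\gamma_m+\ln M\big).$$

Since $N\ln(2A_m^2)\le\beta_m$, averaging and separation as in Appendix E complete the proof of Theorem 2.

### C. The GDoF Limit

We have

$$0\le\kappa(\ell,\ell')-\max_k\Big(\ln\frac{1+\ell'_kP_k}{1+\ell_kP_k}\Big)^+\le\ln K.$$

For the left inequality, switch on at most one BS. For the right one, bound $(1+\ell'\cdot p)/(1+\ell\cdot p)$ by $\sum_k(1+\ell'_kp_k)/(1+\ell_kp_k)$ and note that each term is monotone in $p_k$. Hence

$$\kappa(L_m,L_{m'})/\ln\rho\to\max_k(a_{m'k}-a_{mk})^+.$$

The gaps in Theorem 2 are $O(\ln\ln\rho)$, so Corollary 1 follows. $\blacksquare$

## Appendix G: Proof of Proposition 1

After rescaling the input of BS 1, both inputs have power $\rho$ and

$$y_1=h_{11}x_1+\epsilon h_{12}x_2+z_1,\qquad y_2=h_{21}x_1+h_{22}x_2+z_2,\qquad\epsilon^2\rho\le1.$$

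All information quantities below are conditioned on the fading.

### A. Nested Overlays

Let $\mathbf s$ be the collection of streams decoded by MS 2, which may be empty. Let $q$ be the power in $x_1$ of the other streams. By (4) and the independence of the streams,

$$R_1+R_2\le I(\mathbf s;y_2)+I(x_1,x_2;y_1\mid\mathbf s).$$

Given $\mathbf s$, the input is Gaussian and its covariance has an eigenvalue of at least $q$. With $h\sim\mathcal{CN}(0,1)$, the first term is therefore at most

$$\ln(1+2\rho)-\mathbb E\ln(1+q|h|^2)\le\ln\rho-\ln(1+q)+O(1).$$

The second term is at most $\ln(2+q)$. This proves the first claim.

### B. A Better Code

Let $\rho$ be large, $B=\lfloor\log_4(\rho/8)\rfloor$ and $\nu=\lfloor\sqrt{B/2}\rfloor$. Choose points $a_0,\dots,a_{B-1}$ in the unit square of $\mathbb C$ as follows. The last $\nu^2$ points run through the centers of a $\nu\times\nu$ grid in steps of length $1/\nu$. The earlier points all equal the first center.

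Let the digits $\xi_j$ be i.i.d. uniform on $\{0,1,\mathrm i,1+\mathrm i\}$, and let $\zeta\sim\mathcal{CN}(0,\rho/2)$ be independent of them. Send

$$x_1=\sum_{j<B}2^j\xi_j,\qquad x_2=\zeta-\sum_{j<B}a_j2^j\xi_j.$$

Both power constraints hold. Independent random codebooks for $\xi$ and $\zeta$ achieve $R_1=I(\xi;y_1)$ and $R_2=I(\zeta;y_2)$ [11].

The input $x_1$ is uniform on $4^B$ Gaussian integers. Given the fading, its difference from the Gaussian integer nearest to $y_1/h_{11}$ has second moment $O(1+(1+|h_{12}|^2)/|h_{11}|^2)$. The entropy of that difference is at most the logarithm of this bound plus a constant, and this has bounded mean. Thus $R_1\ge\ln\rho-O(1)$.

With some absolute probability $c_0>0$, we have $|h_{22}|\ge1$ and $a=h_{21}/h_{22}$ lies in the unit square. Fix such a fading state. Then $y_2/h_{22}=\zeta+\Xi$, where

$$\Xi=\sum_{j<B}(a-a_j)2^j\xi_j+z_2/h_{22}.$$

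Choose $l\ge B/2$ with $|a-a_l|\le1/\nu$. For $j<l$ we have $|a-a_j|\le(1+l-j)/\nu$. The terms with $j<l$, together with the noise, therefore have second moment $O(4^l/\nu^2)$. The remaining digits take $4^{B-l}$ values, so

$$h(\Xi)\le(B-l)\ln4+\ln(4^l/\nu^2)+O(1)=\ln\rho-\ln\ln\rho+O(1).$$

Since $h(\zeta+\Xi)\ge h(\zeta)\ge\ln\rho$, the mutual information in this state is at least $\ln\ln\rho-O(1)$. In every other state it is nonnegative. Hence $R_2\ge c_0\ln\ln\rho-O(1)$. $\blacksquare$
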